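\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\J}{{\rm J}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\act}[1]{\left\langle#1\right\rangle}

\title{\bf How many policies does it take\\ to go from myopic to gain-optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in every Markov decision process with $n$ states, the discount factors split into $O(n^2\epsilon^{-1}\log(n/\epsilon))$ intervals, on each of which one deterministic stationary policy is $\epsilon$-optimal.
Unless the interval is narrow, that policy is also $\epsilon$-optimal for the undiscounted average reward over all the matching lifetimes.
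The count is independent of the transition probabilities and of the number of actions, and it is tight up to the logarithm.
We also prove that exactly discounted-optimal policies nearly optimize the average reward over $K$ times their horizon at all but $O(Kn/\epsilon)$ dyadic scales, which is tight in $K$ and $n$.
With two players, exponentially many intervals may be needed.
\end{abstract}

\section{Concepts and main result}

Throughout, a Markov decision process (MDP) has a set $\Xc$ of $n$ states, finitely many actions, and mean rewards $r(x,a)\in[0,1]$.
Nothing is assumed about its chain structure.
The word \emph{policy} is reserved for deterministic stationary rules.
A policy $\pi$ has a transition matrix $P^\pi$ and a reward vector $r^\pi$, and $\E_x^\pi$ is the expectation for the chain $(X_k)$ that it generates from $x$.
It is evaluated by:
\begin{itemize}
\item its total reward $\J_N^\pi:=\sum_{k<N}(P^\pi)^kr^\pi$ over a \emph{lifetime} of $N$ steps;
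\item its gain $g^\pi:=\lim_N \frac1N\J_N^\pi$;
\item its normalized discounted score $v_t^\pi:=(1-\beta_t)\sum_{k\ge0}\beta_t^k(P^\pi)^kr^\pi$.
\end{itemize}
Here the discount factor $\beta_t:=t/(1+t)\in[0,1)$ is indexed by its \emph{horizon} $t\in[0,\infty)$.
The lifetime $N$ matches the discount factor $1-1/N$, that is, the horizon $N-1$.
We write $v_t:=\max_\pi v_t^\pi$, and $\pi$ is \emph{optimal at $t$} if $v_t^\pi=v_t$.
Such a policy exists for every $t$ \cite{puterman}.
We write $\J_N^*$ for the best $N$-step total reward over \emph{all} strategies, history-dependent ones included.
Inequalities and additions of scalars are entrywise, and $\norm{\cdot}$ is the sup-norm.

Blackwell \cite{blackwell} showed that a single policy is optimal at all large horizons, and that it optimizes the gain.
Boone \cite{boone} bounded, in terms of gain gaps and bias spans, the threshold beyond which discounted-optimal policies are gain-optimal.
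His three-state example shows that no bound in terms of $n$ exists.
Later bounds on this threshold and on Blackwell's depend on the bit size of the data \cite{ggk,aggk}; see also \cite{gcp}.
Approximate versions depend on mixing times or on the optimal bias \cite{js,wwy,zc}.

These results describe the last interval of horizons, which may start arbitrarily late.
Before it come finitely many other intervals with their own optimal policies \cite{smallwood}.
Counting the crossings between pairs of policies bounds their number by a quantity exponential in $n$.
If an error $\epsilon$ is allowed, one can instead use a geometric grid up to Blackwell's threshold, but its size is unbounded for fixed $n$.
\cref{theorem:main} gives an approximate form of Blackwell's theorem on the whole range of horizons.
To our knowledge, no bound polynomial in $n$ and $1/\epsilon$ alone was available, even for part (i).

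Call an interval of horizons \emph{narrow} if $1-\beta_t$ varies on it by a factor at most $2$.

\begin{theorem}\label{theorem:main}
Let $0<\epsilon\le\frac14$.
For every MDP with $n$ states, $[0,\infty)$ can be partitioned into
\begin{equation}\label{equation:main}
O\Big(\frac{n^2}{\epsilon}\log\frac n\epsilon\Big)
\end{equation}
intervals, with a universal constant, so that each interval $I$ has a policy $\pi$ satisfying:
\begin{enumerate}
\item[(i)] $v_t^\pi\ge v_t-\epsilon$ for all $t\in I$;
\item[(ii)] if $I$ is not narrow, then $\frac1N\J_N^\pi\ge\frac1N\J_N^*-\epsilon$ for all integers $N$ with $N-1\in I$.
\end{enumerate}
\end{theorem}

On the last interval, (ii) implies that $\pi$ is $\epsilon$-gain-optimal.
The same agreement between discounted and average rewards thus holds on every interval that is not narrow, however long it is.
The proof is in \cref{section:proof}.
It establishes existence, and we make no claim on the cost of computing the partition.

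The bound \eqref{equation:main} is tight up to the logarithm, already for (i).
Our examples use actions $\act{c,D,\mu}$, with reward $c$ and \emph{duration} $D\ge1$.
Such an action draws the next state from $\mu$ with probability $1/D$, and stays in place otherwise.
If $\pi$ plays it at $x$, then
\begin{equation}\label{equation:action}
v_t^\pi(x)=\frac{Dc+t\sum_y\mu(y)v_t^\pi(y)}{D+t}.
\end{equation}

Take states $x_1,\dots,x_m,y_1,\dots,y_m$ and a zero-reward absorbing state $\bot$, so that $n=2m+1$.
Let $p:=\lfloor 1/(2\epsilon)\rfloor\ge2$.
The only action of $y_i$ is $\act{1,D_i,\bot}$.
For $1\le i\le m$ and $1\le l\le p$, the state $x_j$ has an action $(i,l):=\act{0,D_{ijl},\mu_{il}}$, where $\mu_{il}$ puts mass $2l\epsilon$ on $y_i$ and the rest on $\bot$.
The durations are successive powers of a large integer $q$.
The $D_{ijl}$ come in lexicographic order, and $D_i$ comes right after $D_{imp}$.

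Set $t=\sqrt q\,D_{ijl}$ and let $q\to\infty$.
By \eqref{equation:action}, the score of $(i',l')$ at $x_j$ tends to $2l'\epsilon$ if $i'=i$ and $l'\le l$, and to $0$ otherwise.
So for large $q$, (i) forces the action $(i,l)$ at $x_j$.
For each pair $(i,j)$, these $p$ horizons lie in different intervals, and the ranges of horizons used by different pairs are disjoint.
Hence at least $m^2(p-1)=\Omega(n^2/\epsilon)$ intervals are needed.

\section{A tight bound for exactly optimal policies}

The policies of \cref{theorem:main} are built for the purpose.
Our second result is about the policies considered in \cite{boone}, namely all those that are exactly discounted-optimal.
For an integer $K\ge2$, their loss over lifetimes up to $K$ times the matching one is
\[
\ell_K(t,x):=\max\Big\{\tfrac1N\big(\J_N^*(x)-\J_N^\pi(x)\big):\ \pi\text{ optimal at }t,\ \ t+1\le N\le K(t+1)\Big\}.
\]
The $j$-th \emph{scale} is $H_j:=\{t:2^j\le t+1<2^{j+1}\}$, for $j\ge0$.

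\begin{theorem}\label{theorem:exact}
For every MDP with $n$ states, every state $x$ and every $K\ge2$,
\begin{equation}\label{equation:exact}
\sum_{j\ge0}\ \sup_{t\in H_j}\ell_K(t,x)\le100\,Kn.
\end{equation}
Conversely, for all $n\ge3$ and $K\ge2$, there is an MDP with $n$ states and a state $x$ for which at least $K(n-2)$ terms of this sum exceed $\frac1{250}$.
\end{theorem}

In particular, the loss from $x$ exceeds $\epsilon$ on at most $100Kn/\epsilon$ scales.
The gain corresponds to $K\to\infty$, and the converse shows that no bound in terms of $n$ survives in that limit.

\subsection{Variations of the optimal score}

We drop the superscript $\pi$ on matrices when the policy is clear. Let
\[
L:=P-I,\qquad R_t:=(I-tL)^{-1}=(1-\beta_t)\sum\nolimits_{k\ge0}\beta_t^kP^k,\qquad w_t^\pi:=\partial_tv_t^\pi=LR_t^2r^\pi .
\]
The matrix $R_t$ is stochastic, $v_t^\pi=R_tr^\pi$, and $\norm{w_t^\pi}\le1$.
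We start with routine resolvent calculus.

\begin{lemma}\label{lemma:identities}
For $s>0$, let $Q_{s,t}:=\frac tsI+(1-\frac ts)R_s$. Then
\begin{equation}\label{equation:resolvent}
v_s^\pi-v_t^\pi=(s-t)Q_{s,t}w_t^\pi,\qquad
R_sv_t^\pi-v_t^\pi=sQ_{s,t}w_t^\pi,\qquad
w_s^\pi=Q_{s,t}^2w_t^\pi .
\end{equation}
Moreover, let $0\le a\le b$, and let $w:=(v_b^\pi-v_a^\pi)/(b-a)$ if $a<b$ and $w:=w_a^\pi$ if $a=b$. Then
\begin{equation}\label{equation:total}
\J_N^\pi=N(v_b^\pi+aw)+ab(P^N-I)w+\sum_{k<N}(N-1-k-a-b)P^kw .
\end{equation}
\end{lemma}
\begin{proof}
All the matrices commute.
From $s(I-tL)=t(I-sL)+(s-t)I$ we get $Q_{s,t}=R_s(I-tL)$.
So $Q_{s,t}w_t^\pi=R_sLv_t^\pi$.
The three identities now follow from $R_s-R_t=(s-t)R_sLR_t$, $R_s-I=sR_sL$ and $R_s=Q_{s,t}R_t$.

For \eqref{equation:total}, let $G:=R_aR_br^\pi$.
Then $LG=w$ and $G=v_b^\pi+aw$, and
\[
r^\pi=(I-aL)(I-bL)G=G-(a+b)w+abLw .
\]
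Apply $\sum_{k<N}P^k$ and use $P^kG=G+\sum_{i<k}P^iw$.
\end{proof}

The next lemma is the key observation.
It implies that the state whose optimal score is falling fastest has never had a lower score.

\begin{lemma}\label{lemma:record}
Let $\pi$ be optimal at $t>0$ and let $y$ minimize $w_t^\pi$. Then
\[
v_s(y)\ge v_t(y)-(t-s)w_t^\pi(y)\qquad\text{for all }s\in[0,t].
\]
\end{lemma}
\begin{proof}
By continuity we may assume $s>0$.
Write $w=w_t^\pi$.
We have $R_sw(y)\ge w(y)$ and $1-t/s\le0$, so $Q_{s,t}w(y)\le w(y)$.
By \eqref{equation:resolvent}, $v_s(y)\ge v_s^\pi(y)=v_t(y)-(t-s)Q_{s,t}w(y)\ge v_t(y)-(t-s)w(y)$.
\end{proof}

The map $t\mapsto v_t$ is continuous and has finitely many rational pieces.
At every $t>0$ where it is differentiable, $v_t'=w_t^\pi$ for each $\pi$ optimal at $t$, because $v-v^\pi\ge0$ vanishes at $t$.
Set
\[
\delta(t):=\max_x\,(-v_t'(x))^+,\qquad \gamma_x(t):=(v_t'(x))^+,\qquad \len(I):=\int_I\norm{v_t'}dt .
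\]
The finiteness of $\len([0,\infty))$ in a given finite model is classical, and it underlies the work of Mertens and Neyman \cite{mn}.
We need its dependence on $n$.

\begin{lemma}\label{lemma:variation}
We have $\int_0^\infty\delta\le n-1$, $\ \int_0^\infty\gamma_x\le n$ for all $x$, and $\len([0,\infty))\le2n^2$.
\end{lemma}
\begin{proof}
Let $m_t(x):=\min_{s\le t}v_s(x)$, which is non-increasing in $t$.
For almost every $t$, both $m$ and $v$ are differentiable at $t$.
Suppose that $\delta(t)=-v_t'(y)>0$ at such a point.
By \cref{lemma:record}, the non-negative function $v(y)-m(y)$ vanishes at $t$, so $m_t'(y)=v_t'(y)$.
Hence $\delta\le-\sum_xm'(x)$ almost everywhere, and
\[
\int_0^\infty\delta\le\sum_x\Big(v_0(x)-\inf_tv_t(x)\Big).
\]
A myopic policy earns at least $\min_yv_0(y)$ at every step, so one of these $n$ terms is zero.
The others are at most $1$.
Next, $\int\gamma_x\le1+\int\delta$ because $v_t(x)\in[0,1]$.
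Finally, $\norm{v'}\le\delta+\sum_x\gamma_x$.
\end{proof}

The following is a one-sided form of an inequality of Neyman \cite[Theorem~4]{neyman}.

\begin{lemma}\label{lemma:neyman}
For all $N\ge1$, $\ \J_N^*\le Nv_{N-1}+\int_0^{N-1}(s+1)\delta(s)\,ds$.
\end{lemma}
\begin{proof}
The operator $Bu:=\max_\pi(r^\pi+P^\pi u)$ is monotone and commutes with the addition of scalars.
It satisfies $B\J_N^*=\J_{N+1}^*$ and $B(Nv_N)=(N+1)v_N$.
The claim follows by induction from $\J_1^*=v_0$ and $Nv_{N-1}\le Nv_N+\int_{N-1}^N(s+1)\delta(s)\,ds$.
\end{proof}

\subsection{Proof of the upper bound}

The term $j=0$ of \eqref{equation:exact} is at most $1$.
Let $j\ge1$ and $t\in H_j$, so that $t\ge1$.
Let $\pi$ be optimal at $t$, and let $t+1\le N\le K(t+1)\le2Kt$.
Write $w:=w_t^\pi$, $d:=\max_y(-w(y))^+$ and $z:=w+d\ge0$.
\cref{lemma:record} with $s=t/2$ gives
\begin{equation}\label{equation:d}
td\le2\int_{t/2}^t\delta .
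\end{equation}
Use \eqref{equation:total} with $a=b=t$, substitute $w=z-d$, and drop non-negative terms:
\begin{align}
\J_N^\pi&=Nv_t+t(N-t)w+t^2P^Nw+\sum_{k<N}(N-1-k-2t)P^kw\notag\\
&\ge Nv_t-\tfrac12N^2d-2t\sum_{k<N}P^kz.\label{equation:lower}
\end{align}

To bound the last sum, we evaluate $\pi$ at horizon $2N$.
For $k<N$, the weight of $P^k$ in $R_{2N}$ is $\frac1{2N}(1-\frac1{2N+1})^{k+1}\ge\frac1{4N}$.
Also $Q_{2N,t}z\ge\frac12R_{2N}z$.
By \eqref{equation:resolvent}, $v_{2N}-v_t\ge(2N-t)(Q_{2N,t}z-d)$.
Therefore
\[
\frac1N\sum_{k<N}P^kz(x)\le8\,Q_{2N,t}z(x)\le8d+\frac8N\int_t^{2N}\gamma_x .
\]
Combine this with \eqref{equation:d}, \eqref{equation:lower}, \cref{lemma:neyman} and $v_{N-1}(x)\le v_t(x)+\int_t^{2N}\gamma_x$. We get
\[
\frac{\J_N^*(x)-\J_N^\pi(x)}N\le(2K+32)\int_{t/2}^t\delta+17\int_t^{2N}\gamma_x+\int_0^{N-1}\frac{s+1}N\,\delta(s)\,ds .
\]

It remains to sum over $j$.
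The first range lies in $[2^{j-2},2^{j+1})$, and a point belongs to at most $3$ such intervals.
The second lies in $[2^{j-1},K2^{j+2})$, and a point belongs to at most $\lceil\log_2(8K)\rceil\le K+2$ of those.
In the third integral, the weight of $\delta(s)$ is at most $(s+1)2^{-j}\,\mathbf 1\{(s+1)2^{-j}<2K\}$, whose sum over $j$ is at most $4K$.
By \cref{lemma:variation}, the sum in \eqref{equation:exact} is at most
\[
1+(10K+96)(n-1)+17(K+2)n\le100Kn .\tag*{\qed}
\]

\subsection{Proof of the converse}

Take states $x,y_1,\dots,y_{n-2},\bot$, with $\bot$ as before.
For $0\le l\le K$, let $c_l:=(1+4/K)^{-l}\ge e^{-4}$.
The state $x$ has the actions $\act{0,D_i,y_i}$, and $y_i$ has the actions $\act{c_l,D_{il},\bot}$.
The durations are successive powers of a large integer $q$, in the order $D_1,D_{10},\dots,D_{1K},D_2,D_{20},\dots$

Fix $i$ and $l<K$.
Let $D:=D_{il}$, $N:=3D$ and $t+1:=N/K$, and let $q\to\infty$.
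By \eqref{equation:action}, the score of action $l'$ at $y_i$ tends to $0$ if $l'<l$, to $c_l/(1+3/K)$ if $l'=l$, and to $c_{l'}\le c_l/(1+4/K)$ if $l'>l$.
At $x$, only the action towards $y_i$ has a score that does not vanish.
So a policy $\pi$ optimal at $t$ reaches $y_i$ in expected time $o(D)$ and plays action $l$ there.
Thus $\J_N^\pi(x)/D\to c_l(1-e^{-3})$.

Another strategy goes to $y_i$, plays action $l+1$ until time $D$, and then plays action $l$.
Its total reward divided by $D$ tends to $c_{l+1}+c_l(1-e^{-2})$.
Since $c_l\le3c_{l+1}$,
\[
\liminf_{q\to\infty}\ell_K(t,x)\ge\tfrac13e^{-4}\big(1-3(e^{-2}-e^{-3})\big)>\tfrac1{250}.
\]
The $K(n-2)$ pairs $(i,l)$ give distinct scales. \qed

\section{An exponential lower bound for two players}

In a turn-based zero-sum stochastic game, each state belongs to a player Max or Min, and $v_t$ denotes the normalized discounted value.
Vigeral \cite{vigeral} showed that values may oscillate forever in simultaneous-move games with compact action sets.
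We show that \cref{theorem:main} already fails in turn-based games with two actions per state.

\begin{theorem}\label{theorem:games}
For every $m\ge2$, there is a turn-based game with $4m+7$ states, at most two actions per state and rewards in $[0,1]$, such that $2^{m-1}$ intervals are needed for Max to have, on each of them, one policy that guarantees $v_t-\frac14$.
\end{theorem}
\begin{proof}
The game iterates a tent map.
It has states $o$ and $x_k,y_k,x_k',y_k'$ for $0\le k\le m$.
The only actions of $x_0$ and $x_0'$ are $\act{1,D,o}$ and $\act{0,D,o}$.
The states $y_0$ and $y_0'$ are absorbing, with rewards $1$ and $0$.
The other rewards are $0$.
Let $p_k:=4^{-2^{m-1-k}}$ for $k<m$.
At $x_{k+1}$, Max selects $x_k$ or $y_k$; the move succeeds with probability $p_k$ and leads to $o$ otherwise.
At $y_{k+1}$, Min moves to $x_k$ or $y_k$.
The primed states follow the same rules with the players exchanged.
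From $o$, the game moves to $x_m$ or $y_m'$ with equal probabilities.

Fix $\theta\in(0,1)$, choose $t$ with $D/(D+t)=\theta$, and let $u$ be a limit point of $v_t$ as $D\to\infty$.
Define
\[
A_0=\theta,\quad B_0=1,\quad A_{k+1}=p_k\max(A_k,B_k),\quad B_{k+1}=\min(A_k,B_k).
\]
Since $\beta_t\to1$, the optimality equations and \eqref{equation:action} give by induction
\begin{align*}
u(x_k)-u(o)&=A_k(1-u(o)),& u(o)-u(x_k')&=A_ku(o),\\
u(y_k)-u(o)&=B_k(1-u(o)),& u(o)-u(y_k')&=B_ku(o).
\end{align*}
The equation at $o$ then yields $u(o)=A_m/(A_m+B_m)$.

The numbers $\xi_k:=\log_4(A_k/B_k)$ satisfy $\xi_{k+1}=|\xi_k|-2^{m-1-k}$.
Take $\theta=4^{-2i}$ with $1\le i\le2^{m-1}$.
Then $|\xi_k|\le2^{m-k}$ for all $k$, and $\xi_{m-1}\equiv2i+2\pmod4$.
So $\xi_m=(-1)^i$, and $u(o)$ alternates between $\frac15$ and $\frac45$ as $i$ grows.

Finally, add a zero-reward state from which Max moves either to $o$ or to a new absorbing state of reward $\frac12$.
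For large $D$, the better move alternates along the $2^{m-1}$ horizons above, and the other move loses more than $\frac14$.
\end{proof}

\section{Proof of \cref{theorem:main}}\label{section:proof}

\cref{lemma:variation} cuts the horizons into $O(n^2/\epsilon)$ intervals on which $v_t$ barely moves.
This is not enough, because a policy that is optimal at one point of such an interval can be poor at another.
We will instead steer quickly to states where the current score can be sustained, use a policy that sustains it for as long as possible, and glue these two phases into a stationary policy.
The first lemma deals with short intervals; see \cite{fh} for related comparisons between nearby discount factors.

\begin{lemma}\label{lemma:short}
If $I=[a,b]$ with $0<a<b\le2a$, then some policy $\pi$ satisfies $v_s^\pi\ge v_s-10\len(I)$ for all $s\in I$.
\end{lemma}
\begin{proof}
Pick $t\in(a,b)$ with $\norm{v_t'}\le\len(I)/(b-a)$, and let $\pi$ be optimal at $t$.
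For $s\in I$ we have $\norm{Q_{s,t}}\le3$, so $\norm{w_s^\pi}\le9\norm{v_t'}$ by \eqref{equation:resolvent}.
Hence $\norm{v_s^\pi-v_t}\le9\len(I)$, while $\norm{v_s-v_t}\le\len(I)$.
\end{proof}

A policy whose score is almost flat at horizon $t$ soon reaches states that are good at \emph{all} shorter horizons.
The proof is a stopping argument in the spirit of the maximal ergodic lemma.

\begin{lemma}\label{lemma:stopping}
Let $t,\eta>0$ and let $\pi$ satisfy $t\norm{w_t^\pi}\le\eta$.
There is a set $S\subseteq\Xc$ whose hitting time $\tau:=\inf\{k\ge0:X_k\in S\}$ satisfies, for all $x$,
\[
\E_x^\pi[\tau]\le t\qquad\text{and}\qquad\E_x^\pi\Big[\inf_{0<s\le t}v_s^\pi(X_\tau)\Big]\ge v_t^\pi(x)-9\eta .
\]
\end{lemma}
\begin{proof}
Write $\beta=\beta_t$, $w=w_t^\pi$ and $c:=v_t^\pi-r^\pi-4\eta$.
Then $R_tc=tw-4\eta$ by \eqref{equation:resolvent}.
Let $Z$ be the fixed point of the contraction $Z\mapsto\max(0,(1-\beta)c+\beta PZ)$.
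Set $S:=\{Z=0\}$ and $\phi(x):=1-\E_x^\pi[\beta^\tau]$, with $\beta^\infty=0$.
By the strong Markov property,
\[
0\le Z(x)=\E_x^\pi\sum_{k<\tau}(1-\beta)\beta^kc(X_k)=R_tc(x)-\E_x^\pi\big[\beta^\tau R_tc(X_\tau)\big]\le2\eta-4\eta\phi(x).
\]
So $0\le\phi\le\frac12$.
Outside $S$ we have $1-\phi=\beta P(1-\phi)$, that is, $-tL\phi=1-\phi\ge\frac12$.
Dynkin's formula at time $\min(\tau,k)$, with $k\to\infty$, gives $\E_x^\pi[\tau]\le2t\phi(x)\le t$.
Since $L(v_t^\pi+tw)=w$, Dynkin's formula also gives
\[
\E_x^\pi[v_t^\pi(X_\tau)]\ge v_t^\pi(x)-2t\norm w-\norm w\E_x^\pi[\tau]\ge v_t^\pi(x)-3\eta .
\]

Now let $0<s\le t$.
Because $Z\ge0$, we have $Z\ge(1-\beta)c+\beta_sPZ$, hence $Z\ge\frac{1-\beta}{1-\beta_s}R_sc$.
For $y\in S$ this gives $R_sc(y)\le0$, that is, $v_s^\pi(y)\ge R_sv_t^\pi(y)-4\eta$.
By \eqref{equation:resolvent}, $\norm{R_sv_t^\pi-v_t^\pi}\le2t\norm w\le2\eta$.
So $v_s^\pi\ge v_t^\pi-6\eta$ on $S$, and the claim follows.
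\end{proof}

The score of a fixed policy moves appreciably only near at most $n$ horizons.

\begin{lemma}\label{lemma:spectrum}
Let $\lambda_1,\dots,\lambda_n$ be the complex eigenvalues of $I-P^\pi$. Then, for $t>0$,
\[
\norm{w_t^\pi}\le\sum_i\frac{|\lambda_i|}{1+t^2|\lambda_i|^2}.
\]
Hence, for $\Lambda\ge1$, the integral of $\norm{w_t^\pi}$ outside the \emph{windows} $[1/(\Lambda|\lambda_i|),\Lambda/|\lambda_i|]$, $\lambda_i\ne0$, is at most $2n/\Lambda$.
\end{lemma}
\begin{proof}
Let $A:=R_t-R_t^2$, so that $tw_t^\pi=-Ar^\pi$.
If a vector $u$ satisfies $(I-tL)u\le0$ outside a state $y$, then $u\le\beta_tPu$ outside $y$, so a positive maximum of $u$ can only be attained at $y$.
Applied to column $y$ of $R_t$, this gives $R_t(x,y)\le R_t(y,y)$ for all $x$, and so $A(y,y)\ge0$.
It also applies to column $y$ of $A$, because $(I-tL)A=I-R_t$.
Thus $A(x,y)^+\le A(y,y)$.
The rows of $A$ sum to zero and $0\le r^\pi\le1$, so
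\[
|Ar^\pi(x)|\le\sum_yA(x,y)^+\le\operatorname{tr}A=\sum_i\frac{t\lambda_i}{(1+t\lambda_i)^2}.
\]
As $\operatorname{Re}\lambda_i\ge0$, we have $|1+t\lambda_i|^2\ge1+t^2|\lambda_i|^2$, which proves the bound.
Each non-zero term of the bound integrates to $2\arctan(1/\Lambda)\le2/\Lambda$ outside its window.
\end{proof}

The gluing step combines policy switching \cite{cgc} with the random tie-breaking of the isolation lemma \cite{mvv}.
We write $\osc_I$ for the supremum minus the infimum over $t\in I$.

\begin{lemma}\label{lemma:glue}
Let $I$ be an interval and $\Sigma$ a non-empty set of policies with $\sum_{\sigma\in\Sigma}\sum_x\osc_Iv_t^\sigma(x)<\epsilon$.
Let $\rho$ be a policy and $\psi$ a vector such that each state $x$ satisfies one of:
\begin{enumerate}
\item[(a)] $\psi(x)\le\beta_tP^\rho\psi(x)$ for all $t\in I$;
\item[(b)] $\psi(x)\le\max_{\sigma\in\Sigma}v_t^\sigma(x)$ for all $t\in I$.
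\end{enumerate}
Then some policy $\pi$ satisfies $v_t^\pi\ge\psi-\epsilon$ for all $t\in I$.
\end{lemma}
\begin{proof}
Draw independent offsets $\zeta_\sigma$, uniform on $(0,\epsilon)$.
The \emph{candidates} at $x$ are the constant $\psi(x)-\epsilon$ and the functions $t\mapsto v_t^\sigma(x)-\zeta_\sigma$.
Let $W_t(x)$ be their maximum, and call \emph{leader} a candidate whose supremum over $I$ is largest.

If the leader is the constant, it equals $W_t(x)$ on all of $I$.
Suppose that the leader comes from $\sigma$ and differs from $W_t(x)$ somewhere on $I$.
Then
\[
\inf_Iv_t^\sigma(x)-\zeta_\sigma<M\le\sup_Iv_t^\sigma(x)-\zeta_\sigma,
\]
where $M$ is the largest supremum among the other candidates.
Since $M$ is independent of $\zeta_\sigma$, this has probability at most $\osc_Iv_t^\sigma(x)/\epsilon$.
By a union bound, we can fix the offsets so that at every state $x$ the leader equals $W_t(x)$ on all of $I$.

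Set $\pi(x):=\sigma(x)$ if the leader at $x$ comes from $\sigma$, and $\pi(x):=\rho(x)$ otherwise.
In the first case,
\[
W_t(x)=v_t^\sigma(x)-\zeta_\sigma\le(1-\beta_t)r^\sigma(x)+\beta_tP^\sigma(v_t^\sigma-\zeta_\sigma)(x).
\]
In the second case, (b) fails because all the offsets are below $\epsilon$.
So (a) holds, and $W_t(x)\le\beta_tP^\rho(\psi-\epsilon)(x)$.
Rewards are non-negative, so in both cases $W_t\le(1-\beta_t)r^\pi+\beta_tP^\pi W_t$ at $x$.
Iterating this inequality gives $v_t^\pi\ge W_t\ge\psi-\epsilon$.
\end{proof}

\begin{proof}[Proof of \cref{theorem:main}]
We prove (i) and (ii) with error $222\epsilon$, which suffices after rescaling $\epsilon$.

\medskip\noindent\emph{Sustaining policies.}
For a state $y$, a level $c\in\epsilon\mathbb Z\cap[0,1]$ and a policy $\sigma$, consider the set
\[
\{t>0:\ v_s^\sigma(y)\ge c\text{ for all }s\in(0,t]\}.
\]
As $\sigma$ varies, these finitely many sets are nested.
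Let $I_{y,c}$ be the largest one, and $\sigma_{y,c}$ a policy achieving it.
The policies $\sigma_{y,c}$ form a set $\Sigma$ of size at most $2n/\epsilon$.
Let $f_t(y)$ be the largest level $c$ with $t\in I_{y,c}$; the level $0$ always qualifies.
The vector $f_t$ is non-increasing in $t$, so it changes at most $n/\epsilon$ times.
For every policy $\rho$,
\begin{equation}\label{equation:f}
\inf_{0<s\le t}v_s^\rho(y)-\epsilon\ \le\ f_t(y)\ \le\ \max_{\sigma\in\Sigma}v_t^\sigma(y).
\end{equation}

\medskip\noindent\emph{The partition.}
The scores are finitely many rational functions, so one policy is optimal on some $[0,t_0]$ with $0<t_0\le1$.
This narrow interval is our first one.
Let $\Lambda:=5n^3/\epsilon^2$.
Cut $[t_0,\infty)$:
\begin{itemize}
\item at $O(n^2/\epsilon)$ points, so that every piece has $\len\le\epsilon$ (\cref{lemma:variation});
\item at the points where $f_t$ changes;
\item at the left ends of the windows of \cref{lemma:spectrum}, for all $\sigma\in\Sigma$.
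\end{itemize}
This makes $O(n^2/\epsilon)$ pieces.
By continuity, it is enough to prove (i) on open intervals.

Let $(a,b)$ be a piece, where $b\le\infty$.
Let $h:=\lceil2\log_2\Lambda\rceil$ and $a':=2^ha\ge\Lambda^2a$.
Cut $(a,b)$ again at those of the points $2a,4a,\dots,2^ha$ that it contains.
The total number of intervals is now as in \eqref{equation:main}.
The intervals below $a'$ are narrow, and \cref{lemma:short} gives (i) on them.
It remains to treat $I:=(a',b)$, when $a'<b$.

\medskip\noindent\emph{Proof of (i) on $I$.}
Every window starts either at or before $a$, or at or after $b$.
In the first case it ends by $\Lambda^2a\le a'$.
So $I$ meets no window, and \cref{lemma:spectrum} gives
\[
\sum_{\sigma\in\Sigma}\sum_x\osc_Iv_s^\sigma(x)\le\frac{2n}\epsilon\cdot n\cdot\frac{2n}\Lambda<\epsilon .
\]
Pick $t\in(a,2a)$ with $\norm{v_t'}\le\epsilon/a$, and let $\rho$ be optimal at $t$.
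Then $t\norm{w_t^\rho}\le2\epsilon$.
Let $S$ and $\tau$ be given by \cref{lemma:stopping} for $\rho$, with $\eta=2\epsilon$.
Let $f$ be the constant value of $f_s$ on $(a,b)$, and define
\[
\psi(x):=\E_x^\rho\big[\beta_{a'}^{\,\tau}f(X_\tau)\big].
\]
We have $1-\E_x^\rho[\beta_{a'}^{\,\tau}]\le(1-\beta_{a'})\E_x^\rho[\tau]\le t/a'\le\epsilon$.
With \cref{lemma:stopping} and \eqref{equation:f}, this gives $\psi\ge v_t-20\epsilon$.

Outside $S$, $\psi=\beta_{a'}P^\rho\psi\le\beta_sP^\rho\psi$ for all $s\in I$, which is condition (a) of \cref{lemma:glue}.
On $S$, $\psi=f$, and \eqref{equation:f} gives condition (b).
We obtain a policy $\pi$ such that
\begin{equation}\label{equation:sandwich}
v_t-21\epsilon\ \le\ v_s^\pi\ \le\ v_s\ \le\ v_t+\epsilon
\end{equation}
for all $s$ in the closure of $I$.
This proves (i).

\medskip\noindent\emph{Proof of (ii) on $I$.}
If $I$ is not narrow, then $b>2a'$.
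Let $a'\le N-1\le b$ and set $b':=\max(2a',N-1)\le b$.
By \eqref{equation:sandwich}, the vector $w:=(v_{b'}^\pi-v_{a'}^\pi)/(b'-a')$ satisfies $\norm w\le44\epsilon/b'$.
So \eqref{equation:total} gives
\[
\norm{\tfrac1N\J_N^\pi-v_{b'}^\pi}\le\Big(2a'+b'+\frac{2a'b'}N+\frac{N-1}2\Big)\norm w\le\tfrac92b'\norm w\le198\epsilon .
\]
Hence $\frac1N\J_N^\pi\ge v_t-219\epsilon$.

On the other side, $\delta\le1$ and \cref{lemma:variation} give $\int_0^a(s+1)\delta(s)\,ds\le an$.
Since $N\ge\Lambda^2a$, \cref{lemma:neyman} yields
\[
\tfrac1N\J_N^*\le v_{N-1}+\frac{an}N+\int_a^{N-1}\delta\le v_t+3\epsilon .
\]
Therefore $\frac1N\J_N^\pi\ge\frac1N\J_N^*-222\epsilon$.
\end{proof}

\end{document}
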